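# Sub-Patterns of Piecewise Smooth Functions Can Be Learned in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled training of a piecewise model begins by deciding which training points belong to the same sub-pattern. We show that this step can be carried out in polynomial time, with worst-case guarantees and no assumption on the parts. Fix the dimensions and the order of smoothness $m$, and suppose that each of $n$ data points lies on one of $N$ unknown functions of unit $C^{m-1,1}$ norm. Our deterministic algorithm splits the data into $\mathrm{poly}(N)$ parts, each interpolated by one function of norm $\mathrm{poly}(N)$. Neither bound depends on $n$ or on the spacing of the inputs, and the exponent of the running time does not depend on $N$. Extra parts are unavoidable: for $m\ge2$ and input dimension $d\ge3$, it is NP-hard to use only $cN$ of them, for any $c<d-1$. If a small fraction of the data may be missed, then $N$ parts suffice, in polynomial time for each fixed $N$. Both algorithms yield distribution-free learning guarantees.

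**Keywords:** Piecewise Smooth Functions, Sub-Patterns, Decoupled Training, Whitney Extension, Approximation Algorithms.

**MSC:** Computational learning theory (68Q32), Approximation algorithms (68W25), Interpolation (41A05).

## 1 Introduction

Neural networks approximate piecewise smooth functions at optimal rates [22], and their empirical risk minimizers estimate such functions at nearly optimal rates [15]. These results do not say how a good network is to be found. Kratsios and Zamanlooy [17] proposed to find it one piece at a time. Their targets have the form
$$f=\sum_{i=1}^N f_i\,I_{K_i},\tag{1}$$
with unknown *sub-patterns* $f_i$ and *parts* $K_i$. Their model, the PCNN, is trained by partitioning the data, fitting one network to each part, and then fitting a classifier that routes inputs to these networks. Their experiments single out the initial partition as the decisive step. However, their partitioning subroutine sees only the inputs, so nothing ensures that each of its parts is explained by one regular function.

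This paper supplies a partition with that guarantee. Any finite data set is interpolated by a single continuous function, so the question requires a bound on regularity. We bound the derivatives up to order $m$. Nothing else is assumed: the parts may be interlaced at every scale, and the sub-patterns may cross or touch to any order.

For $N=1$ this is the algorithmic Whitney extension problem, solved by Fefferman and Klartag [11] using Fefferman's finiteness theorem [6]. Later work treats convex constraints [9, 10] and closed-form extensions of derivative data [18], again for a single function. Fefferman [8] also removes outliers, discarding a constant multiple of the optimal number. That guarantee is empty when each sub-pattern explains only a small share of the data.

For $N>1$, the task is known in statistics as the smoothing–data association problem, and convergence of its exact minimizers is proved in [23]. If the sub-patterns come from a class of bounded VC dimension, reweighting finds a cover by $O(N\log N)$ of them [3], although exact minimization is NP-hard already for lines [20]. Graphs of smooth functions have infinite VC dimension, so that argument does not apply. For scalar Lipschitz sub-patterns, incompatibility of two points defines a partial order, and Mirsky's theorem [21] solves the problem. This order disappears when $m\ge2$. We know of no published polynomial-time algorithm with guarantees independent of $n$ and of the spacing, even for $N=m=d=2$.

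Our solution relaxes smoothness to smoothness along a dyadic tree, which permits jumps across the faces of cubes. We solve the relaxed problem fractionally, and round the solution at a cost independent of the depth of the tree. We then intersect the partitions obtained from a constant number of shifted trees. Every small subset of the data is represented faithfully by one of these trees, so Fefferman's theorem removes the jumps.

Several tools are borrowed: shifted grids [4], dynamic programming on them [1], list trimming [14], reweighting [3], barycentric spanners [2] and ball growing [19]. The stopping rule in Lemma B.4 is an energy argument in the spirit of Szemerédi's regularity lemma.

#### Organization of Paper

Section 2 sets up the problem and recalls the extension theorems that we use. Section 3 states the results and the algorithm, and Section 4 records what remains open. Appendix A proves the negative result, Appendix B the supporting results, and Appendix C the main results.

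## 2 Preliminaries

Positive integers $m,d,D$ are fixed throughout. The letter $C$ denotes constants that depend only on them and may change from line to line. We write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the $\ell^1$ norm. For $F\in C^{m-1,1}(\mathbb R^d,\mathbb R^D)$, let $\|F\|=\max_{|\beta|\le m}\|\partial^\beta F\|_{L^\infty}$.

### 2.1 The Sub-Pattern Number

A *training set* consists of a set $E\subset[0,1]^d$ of $n\ge2$ points, labels $f:E\to\mathbb R^D$, and tolerances $\sigma:E\to[0,\infty)$. Exact data correspond to $\sigma=0$. All entries are rational, and the *size* of the training set is its length in bits. A function $F$ *fits* $x$ if $|F(x)-f(x)|\le\sigma(x)$.

**Definition 2.1 (Sub-Pattern Number).** The sub-pattern number of a training set is the least $N$ for which there are $N$ functions of norm at most $1$ such that every point is fitted by one of them.

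This is a quantitative, finite-sample counterpart of the minimal representation number of [17], for disjoint parts. If it is finite, it is at most $n$. Other norm bounds are handled by rescaling $f$ and $\sigma$.

### 2.2 Whitney Extension

Let $\mathcal P$ be the space of polynomials $\mathbb R^d\to\mathbb R^D$ of degree less than $m$, and let $M=\dim\mathcal P$. The Taylor polynomial of $F$ at $x$ is $J_xF\in\mathcal P$. Define the parallelotopes
$$\Lambda(z,r)=\{P\in\mathcal P:\ |\partial^\beta P(z)|\le r^{m-|\beta|}\text{ for }|\beta|<m\}.$$
For $\lambda\ge1$ we have $\lambda\Lambda(z,r)\subseteq\Lambda(z,\lambda r)\subseteq\lambda^m\Lambda(z,r)$. Taylor's formula gives
$$\Lambda(z,r)\subseteq\Lambda(z',r+|z-z'|_1),\qquad J_xF-J_yF\in\|F\|\,\Lambda(x,|x-y|_1).\tag{2}$$

A finite family $(P_x)_{x\in S}$ is *$L$-compatible* if $P_x\in L\Lambda(x,1)$ and $P_x-P_y\in L\Lambda(x,|x-y|_1)$ for all $x,y\in S$. Whitney's theorem [24] then provides $F$ with $\|F\|\le CL$ and $J_xF=P_x$ on $S$.

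**Theorem 2.2 (Fefferman [6, 7]).** *There is $k=k(m,d)\ge2$ with the following property. Suppose that every $S\subseteq E$ with $\#S\le k$ carries an $L$-compatible family satisfying $|P_x(x)-f(x)|\le\sigma(x)$. Then some $F$ satisfies $\|F\|\le CL$ and $|F-f|\le C\sigma$ on $E$.*

*Moreover, fix $z\notin E$ and $P\in\mathcal P$. If all these families remain $L$-compatible on adjoining $P_z=P$, then one can also require $J_zF=P$.*

Both assertions are the main theorem of [7], applied to each output coordinate with the Whitney convex sets $\{P:|P(x)|\le\sigma(x)\}$ and $\{0\}$. When a function as in the first assertion exists, the algorithm of [11] computes one, up to a change of $C$. It uses $O(n\log n)$ real arithmetic operations, and $O(\log n)$ for each evaluation. Our task is therefore to find the partition.

### 2.3 Dyadic Trees

For a shift $s\in[0,2)$, consider the dyadic subcubes of $Q_0=[-s,4-s)^d$. For distinct $x,y\in E$, let $x\wedge y$ be the smallest such cube containing both. The *tree* of this shift has $Q_0$ and the cubes $x\wedge y$ as internal nodes and the points of $E$ as leaves, ordered by inclusion. It has at most $2n$ edges. Its *distortion* is $\max_{x\ne y}\operatorname{side}(x\wedge y)/|x-y|$.

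For an internal node $Q$ with centre $z_Q$, put $\Lambda_Q=\Lambda(z_Q,2d\operatorname{side}Q)$. By (2), for internal $Q'\subsetneq Q$ and for $x\in Q$,
$$\Lambda_{Q'}\subseteq\tfrac34\Lambda_Q,\qquad \Lambda_Q\subseteq\Lambda(x,3d\operatorname{side}Q).\tag{3}$$

**Definition 2.3 (Labelling).** A *$c$-labelling* assigns a polynomial $P_Q\in c\Lambda_{Q_0}$ to each node, leaves included, so that $P_{Q'}-P_Q\in c\Lambda_Q$ whenever $Q'$ is a child of $Q$. It *serves* $x$ if $|P_x(x)-f(x)|\le c\sigma(x)$.

Summing a geometric series gives
$$P_{Q'}-P_Q\in4c\Lambda_Q\quad\text{for every node }Q'\text{ below }Q.\tag{4}$$
If $\|F\|\le1$, then the Taylor polynomials of $F$ at the centres and the leaves form a $1$-labelling. It serves every point that $F$ fits.

## 3 Main Results

The proofs of the statements in this section are given in the appendices.

### 3.1 Polynomial-Time Partitioning

**Theorem 3.1 (Sub-Patterns Can Be Found in Polynomial Time).** *There is a deterministic algorithm, running in time $\mathrm{size}^C$, with the following guarantee. Given a training set with unknown sub-pattern number $N<\infty$, it partitions $E$ into at most $(2N)^C$ parts $E_j$. For each part there is a function $F_j$ with*
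$$\|F_j\|\le(2N)^C,\qquad |F_j-f|\le C\sigma\ \text{ on }E_j.$$
*In particular, exact data are interpolated exactly.*

Thus the size and regularity of the model stay bounded however many points are added, and however close together they lie.

### 3.2 The Need for Extra Sub-Patterns

The number of parts cannot be made optimal, even at an exponential cost in the norm.

**Theorem 3.2 (Over-Parameterization Is Necessary).** *Let $m\ge2$, $d\ge3$ and $c<d-1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm partitions every exact training set with sub-pattern number $N<\infty$ into at most $cN$ parts, each interpolated by a function of norm at most $2^n$.*

For fixed $N$, extra parts can be avoided by giving up a few points and a logarithmic factor in the norm. The next theorem makes no assumption on the data. Let $\mathrm{OPT}_N$ be the largest number of points that $N$ functions of norm at most $1$ can fit between them.

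**Theorem 3.3 (Exactly $N$ Sub-Patterns).** *Let $N\ge1$, and let $\varepsilon,\gamma\in(0,\frac12)$. In time $(\mathrm{size}\cdot\gamma^{-1}\log\varepsilon^{-1})^{CN}$ one can find $N$ disjoint subsets of $E$ that together contain at least $\mathrm{OPT}_N-\gamma n$ points. On each of them, $|F-f|\le C(\sigma+\varepsilon)$ for some $F$ with $\|F\|\le C(\gamma^{-1}\log\varepsilon^{-1})^m$.*

### 3.3 Learning Guarantees

**Corollary 3.4 (Distribution-Free Learning).** *Let $\varepsilon,\gamma,\delta\in(0,\frac12)$, and let $\mathbb P$ be any probability measure on $[0,1]^d$. Let $f$ be measurable, with $\min_{i\le N}|f-f_i|\le\varepsilon$ everywhere for some $f_i$ of norm at most $1$. From $n$ independent labelled samples one can compute functions $F_j$ which, with probability at least $1-\delta$, satisfy*
$$\mathbb P\big(\min_j|f-F_j|>C\varepsilon\big)\le\gamma.$$
*This can be done in either of two ways:*

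1. *with $(2N)^C$ functions, in polynomial time, if $n\ge\gamma^{-1}\big((2N)^C\varepsilon^{-d/m}+\log\delta^{-1}\big)$;*
2. *with $N$ functions, in polynomial time for fixed $N$, if $n\ge C\gamma^{-2}\big(N\varepsilon^{-d/m}(\gamma^{-1}\log\varepsilon^{-1})^d+\log\delta^{-1}\big)$.*

**Remark (Decoupling).** The parts $K_i$ do not enter these bounds. Each $F_j$ can be replaced by a ReLU network within distance $\varepsilon$ [25]. One may then label each input by its best sub-pattern and train a classifier, as in [17]. The resulting PCNN errs by more than $C\varepsilon$ with probability at most $\gamma$ plus the classification error. Only this last term requires assumptions on the parts.

### 3.4 The Training Meta-Algorithm

The algorithm rests on three statements. The first is essentially Chan's shifting lemma [4].

**Lemma 3.5 (Shifted Trees).** *For odd $T$, one can compute in time polynomial in $T$ and the size a number $s_0\in[0,1)$ with the following properties. The trees with shifts $s_0+t/T$, $0\le t<T$, have distortion at most $CTn^2$. Each pair $x\ne y$ satisfies $\operatorname{side}(x\wedge y)\le4T|x-y|$ in all but at most $d$ of them.*

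**Proposition 3.6 (Search on a Tree).** *Given a tree of distortion $\Delta$, nonnegative rational weights on $E$, and $r\ge1$, one can compute $r$ many $2$-labellings that together serve at least as much weight as any $r$ many $1$-labellings. This takes time $(\mathrm{size}\cdot\Delta)^{Cr}$, where the size includes the weights and the shift.*

**Proposition 3.7 (Rounding on a Tree).** *Let $\alpha\le\frac12$. Let $\Omega$ be a list of $2$-labellings of a tree, such that every point is served by at least a fraction $\alpha$ of them. In time polynomial in the input and $1/\alpha$, one can colour $E$ with at most $\alpha^{-C}$ colours so that every monochromatic set of at most $k$ points carries polynomials $R_x$ with*
$$R_x\in C\Lambda_{Q_0},\qquad |R_x(x)-f(x)|\le C\sigma(x),\qquad R_x-R_y\in\alpha^{-C}\Lambda_{x\wedge y}.\tag{5}$$

**Meta-Algorithm 1 (Partition the Training Set).** Run the following with the guesses $N=1,2,\dots$, and stop at the first guess that is not rejected.

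1. Let $T$ be the least odd integer exceeding $dk^2$. Build the trees of Lemma 3.5.
2. For each tree, start with unit weights and repeat the following $\lceil8N\ln n\rceil$ times.
   - Apply Proposition 3.6 with $r=1$.
   - Reject the guess if the labelling serves less than $1/N$ of the total weight.
   - Otherwise, record the labelling and halve the weight of each point that it serves.
3. For each tree, apply Proposition 3.7 to its recorded labellings, with $\alpha=1/(2N)$.
4. Put two points in the same part if they have the same colour in every tree.

## 4 Conclusion

The partitioning step of decoupled training admits a polynomial-time algorithm whose guarantees depend only on the number of sub-patterns, the smoothness and the dimensions. The exponent $C$ is large, and we do not claim that the algorithm is practical. We also leave open the best number of parts attainable in polynomial time. For $m\ge2$ and $d\ge3$, it lies between roughly $(d-1)N$ and $(2N)^C$.

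## Appendix A. Proof of the Negative Result

**Proof of Theorem 3.2.** Consider a $d$-uniform hypergraph with vertices $1,\dots,\nu$, edges $e_1,\dots,e_\mu$, and minimum vertex cover of size $\tau$. For $d\ge3$, approximating $\tau$ within any constant smaller than $d-1$ is NP-hard [5].

Fix a rational $\theta\in(0,1)$ with $c/(1-\theta)<d-1$. Put $p=\lceil\nu/\theta^d\rceil$, $n=\mu p^d$ and $L=2^n$. We construct $n$ data points that are interpolated by $p\tau$ functions of norm at most $1$, but not by fewer than $(1-\theta)p\tau$ functions of norm at most $L$. This proves the theorem. We take $D=1$, since further output coordinates can be set to zero.

*Construction.* Write inputs as $o+(\xi,z)$, where $o$ is the centre of $[0,1]^d$ and $(\xi,z)\in\mathbb R^{d-1}\times\mathbb R$. Give vertex $v$ the slope $t_v=c_0\nu^{-d}(v,v^2,\dots,v^{d-1})$. Here $c_0>0$ is a rational constant, so small that $t_v\cdot\xi$ extends from the cube to a function of norm at most $\frac12$.

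Any $d$ slopes are affinely independent. Hence every $t\in\mathbb R^{d-1}$ has barycentric coordinates $\kappa_1,\dots,\kappa_d$ with respect to the slopes of any edge $\{v_1<\dots<v_d\}$. Choose an integer $R\ge2d$, with polynomially many digits, such that for all edges and all $|t|\le L$:

- $|\kappa_i|\le R$ for every $i$;
- if $|\kappa_l|\le1/R$ for all $l\ne i$, then $t_{v_i}$ is strictly closer to $t$ than every other $t_v$.

Let $U=4R^2p$. For $e_j=\{v_1<\dots<v_d\}$ and $a\in\{1,\dots,p\}^d$, let $(\xi,y)$ be the unique solution of
$$y-t_{v_i}\cdot\xi=a_iU^i\qquad(i=1,\dots,d).$$
Create the input $o+(\delta\xi,j\rho)$ with label $\delta y$. Distinct $a$ give distinct $\xi$, because the numbers $(a_i-a_i')U^i$ can all be equal only if they vanish. We choose first $\rho$ and then $\delta$ small enough for the estimates below. Polynomially many digits suffice.

*Upper bound.* Let $\varphi$ be a smooth bump supported in $(-1,1)$ with $\varphi(0)=1$. For $v$ in a minimum cover and $1\le h\le p$, consider
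$$t_v\cdot\xi+\delta h\sum_{j:\,v\in e_j}U^{i(v,j)}\varphi(z/\rho-j),$$
where $i(v,j)$ is the position of $v$ in $e_j$. Its norm is at most $\frac12+C\delta pU^d\rho^{-m}\le1$. It interpolates the points of $e_j$ with $a_{i(v,j)}=h$. These $p\tau$ functions therefore cover the data.

*Lower bound.* Suppose that $N'$ functions of norm at most $L$ cover the data. For each such function $F$, let $t=\nabla_\xi F(o)$, and assign $F$ to a vertex whose slope is nearest to $t$. Let $n_v$ be the number of functions assigned to $v$.

Fix an edge $e_j$. Since $m\ge2$, every point of $e_j$ interpolated by $F$ satisfies
$$\big|y-t\cdot\xi-\delta^{-1}F(o+(0,j\rho))\big|\le CL|\xi|(\mu\rho+\delta|\xi|)\le1.$$
Also $y-t\cdot\xi=\sum_i\kappa_ia_iU^i$. So any two such points $a,a'$ satisfy
$$\Big|\sum_i\kappa_i(a_i-a_i')U^i\Big|\le2.$$
Since $\sum_i\kappa_i=1$, one of two cases occurs.

- *Exactly one index $i$ has $|\kappa_i|>1/R$.* Then $F$ is assigned to $v_i$, and $\kappa_i\ge\frac12$. As $U^i/2-pU^{i-1}>2$, the coordinates $a_{i+1},\dots,a_d$ of an interpolated point determine $a_i$.
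- *Two indices $i<l$ have $|\kappa_i|,|\kappa_l|>1/R$.* As $U^l/R-RpU^{l-1}>2$ and $U^i/R>2$, the other coordinates determine $a_i$ and $a_l$. So $F$ interpolates at most $p^{d-2}$ points of $e_j$.

Suppose that $n_v\le(1-\theta)p$ for all $v\in e_j$. Choosing $a_d,a_{d-1},\dots,a_1$ in turn, we find at least $(\theta p)^d$ points missed by all functions of the first kind. Functions of the second kind must cover them, so $N'\ge\theta^dp^2\ge p\nu\ge p\tau$.

If this happens for no edge, then $\{v:n_v>(1-\theta)p\}$ is a vertex cover, and $N'\ge(1-\theta)p\tau$. ∎

## Appendix B. Proofs of Supporting Results

### B.1 Proof of Lemma 3.5

We first prove the claim about pairs for an arbitrary $s_0\in[0,1)$. If $T|x-y|\ge1$, it holds because $Q_0$ has side $4$. Otherwise choose $i\ge0$ with $2^{-i-1}\le T|x-y|<2^{-i}$.

In each coordinate, the cubes of side $2^{-i}$ in tree $t$ have their faces at $-s_0-t/T+2^{-i}\mathbb Z$. Since $T$ is odd,
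$$\text{these }T\text{ sets are disjoint, and their union is }2^{-i}/T\text{-separated.}\tag{6}$$
So each coordinate separates $x$ from $y$ at this scale for at most one $t$. For all other $t$, we have $\operatorname{side}(x\wedge y)\le2^{-i}\le2T|x-y|$.

Now let $T'$ be the least odd integer exceeding $dTn^2$. For each $t$, apply the above to the shifts $t/T+j/T'$, $0\le j<T'$. Each pair and each $t$ exclude at most $d$ values of $j$. A remaining value gives $s_0=j/T'$, and all $T$ trees then have distortion at most $4T'$. ∎

### B.2 Proof of Proposition 3.6

For a node $Q$ and a set $A$ of leaves under $Q$, let $\Gamma_A(Q,c)$ be the set of labels at $Q$ of those $c$-labellings of the subtree at $Q$ that serve $A$. Let $\Sigma_A(Q)$ be the same set with $c=1$ and $f=0$. Both are projections of explicit rational polytopes, so linear programming tests membership in them and optimizes over them. Adding and subtracting labellings gives
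$$\Gamma_A(Q,c)+\theta\Sigma_A(Q)\subseteq\Gamma_A(Q,c+\theta),\qquad \Gamma_A(Q,c)-\Gamma_A(Q,c)\subseteq2c\,\Sigma_A(Q).\tag{7}$$
For internal $Q$, the set $\Sigma_A(Q)$ is a symmetric convex body lying between $\Lambda_Q$ and $\Lambda_{Q_0}$.

There are exponentially many sets $A$. The next lemma shows that there are only polynomially many essentially different bodies $\Sigma_A(Q)$.

**Lemma B.1 (Cores).** *Let $Q$ be internal and $W=C\Delta^m$. Every $A$ has a subset $S$, called its core, with $\#S\le kM$ and*
$$\Sigma_A(Q)\subseteq\Sigma_S(Q)\subseteq W\Sigma_A(Q).$$

*Proof.* Suppose that $P\in\Sigma_S(Q)$ for every $S\subseteq A$ with $\#S\le k$. Choose a point $z$ at distance $\operatorname{side}Q$ from $Q$. For each such $S$, take a labelling that witnesses $P\in\Sigma_S(Q)$. By (3) and (4), its labels on $S$, together with $P_z=P$, are $C\Delta^m$-compatible.

Theorem 2.2 gives $F$ with $\|F\|\le C\Delta^m$, $J_zF=P$, and $|F|\le C\sigma$ on $A$. Label $Q$ by $P$, and the lower nodes by the Taylor polynomials of $F$. This shows that
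$$\bigcap_{S\subseteq A,\ \#S\le k}\Sigma_S(Q)\subseteq C\Delta^m\,\Sigma_A(Q).$$

From the union of the polar bodies $\Sigma_S(Q)^\circ$, choose $M$ functionals whose determinant has maximal modulus. Say they come from $S_1,\dots,S_M$. By Cramer's rule, every functional in the union is a combination of these with coefficients in $[-1,1]$. Hence $\Sigma_{S_1\cup\dots\cup S_M}(Q)$ lies in $M$ times the intersection above. ∎

From now on, $A=(A_1,\dots,A_r)$ is a tuple of sets, and $w(A)$ is the weight of their union. The sets $\Gamma_A,\Sigma_A\subset\mathcal P^r$ are products. Cores and unions are taken coordinatewise.

Let $G$ be the set of leaves under some of the children of $Q$. A list of tuples of subsets of $G$ is *$c$-complete* for $(Q,G)$ if the following holds:

> For every tuple $A$ of subsets of $G$ and every $P\in\Gamma_A(Q,1)$, some listed $A'$ has $w(A')\ge w(A)$ and $P\in\Gamma_{A'}(Q,c)$.

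At a leaf $x$, we take $G=\{x\}$ and list all $2^r$ tuples. At an internal node, we start from $G=\emptyset$ and add one child at a time, by merging and then trimming. Put $\theta=1/(2n)$.

*Merging.* Suppose that we have $c$-complete lists for $(Q,G)$ and for $(Q',E\cap Q')$, where $Q'$ is a new child. Then their pairwise unions form a $c$-complete list for the enlarged $G$. Indeed, take $1$-labellings serving $A$, with labels $P$ at $Q$ and $P'$ at $Q'$. Apply completeness of the first list at $P$ and of the second at $P'$. Then replace the labels of the first solution on the subtree at $Q'$ by those of the second.

*Trimming.* Let a $c$-complete list be given, with $c\le2$. For each listed $A$, cover $\Gamma_A(Q,c)$ by $(n\Delta)^{Cr}$ parallelotopes $\Pi$ that meet it and satisfy
$$\Pi-\Pi\subseteq\frac{\theta}{2W}\Sigma_A(Q).$$
To do this in one coordinate, use a constant number of linear programs to find a basis in $\Sigma_{A_i}(Q)$ in which all points of that body have coefficients in $[-2,2]$; see [2]. Then take a grid of mesh $\theta/(2WM)$ in this basis. By (7), only $(CW/\theta)^M$ cells need to be tested.

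Scan the pairs $(A,\Pi)$ in order of decreasing $w(A)$. Keep a pair unless $\Pi\subseteq\Gamma_{A'}(Q,c+\theta)$ for some previously kept $A'$. This is checked on the $2^{rM}$ vertices of $\Pi$. By construction, the kept tuples form a $(c+\theta)$-complete list.

*The trimmed list is short.* For each kept pair, choose $P\in\Pi\cap\Gamma_A(Q,c)$. Suppose that $(A,\Pi)$ and an earlier kept pair $(A',\Pi')$ have the same core $S$. If $P-P'\in\frac{\theta}{2W}\Sigma_S(Q)$, then
$$\Pi\subseteq P'+\frac\theta W\Sigma_S(Q)\subseteq P'+\theta\Sigma_{A'}(Q)\subseteq\Gamma_{A'}(Q,c+\theta),$$
and $(A,\Pi)$ would have been discarded.

So the points $P$ with core $S$ are $\theta/(2W)$-separated in the norm with unit ball $\Sigma_S(Q)$. They lie in $\Gamma_S(Q,c)$, which has diameter at most $4$ in this norm by (7). Comparing volumes, there are at most $(1+16W/\theta)^{rM}$ of them. There are at most $(n+1)^{kMr}$ cores, so at most $(n\Delta)^{Cr}$ pairs are kept.

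There is one merge and one trim for each edge of the tree, so $c$ never exceeds $1+2n\theta=2$. Only sets are passed from one step to the next, so bit lengths do not accumulate. At the root, take the heaviest listed tuple with $\Gamma_A(Q_0,2)\ne\emptyset$, and recover its labellings by linear programming. ∎

### B.3 Proof of Proposition 3.7

Two points may be served by disjoint sets of labellings and still belong together. We therefore compare the affine spans of the labels that serve them.

For a tuple $Z$ in $\mathcal P$, let $\operatorname{hull}_pZ$ be the set of combinations $\sum_ic_iZ_i$ with at most $p$ nonzero coefficients, $\sum_ic_i=1$ and $\sum_i|c_i|\le p$. Put $b=M+1$ and $q=b^2$. Applying $\operatorname{hull}_b$ twice stays within $\operatorname{hull}_q$.

**Lemma B.2 (Samples Span).** *If $Z_0,\dots,Z_t\in\mathcal P$ are i.i.d., then $Z_0\notin\operatorname{hull}_b(Z_1,\dots,Z_t)$ with probability at most $b/(t+1)$.*

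*Proof.* Among the $t+1$ points, choose a simplex of maximal volume in their affine hull. It has at most $b$ vertices, and every other point has barycentric coordinates in $[-1,1]$. So at most $b$ of the points lie outside $\operatorname{hull}_b$ of the others. The bound follows by symmetry. ∎

The next lemma keeps the number of colours from multiplying across scales.

**Lemma B.3 (Sharing Colours).** *Let $(Y,\lambda)$ be a finite probability space. Let the vertices $v$ of a finite rooted tree carry pseudometrics $\rho_v$ on $Y$ that do not decrease from parent to child. Suppose that each of finitely many items $x$ has a vertex $v(x)$ and a set $U_x\subseteq Y$ of measure at least $a$ and $\rho_{v(x)}$-diameter at most $\delta$. Assume $a\le\frac12$, and put $J=\lceil\log_2a^{-1}\rceil+1$.*

*Then one can colour the items, in polynomial time, with at most $a^{-2}$ colours so that the following holds. If $x,y$ have the same colour, and $v$ is the last common ancestor of $v(x)$ and $v(y)$, then $U_x\cup U_y$ has $\rho_v$-diameter at most $2J\delta$.*

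*Proof.* Let $X$ be a nonempty set of items attached at or below a vertex $v$, and put $U(X)=\bigcup_{x\in X}U_x$. We colour $X$ with at most $(\lambda(U(X))/a)^2$ colours, by induction on the height of $v$ and then on $\#X$.

Suppose first that $U(X)$ has $\rho_v$-diameter at most $2J\delta$. Colour the items below each child of $v$ inductively, reusing one palette. Give the first colour to the items attached at $v$. Every pair whose last common ancestor is $v$ satisfies the conclusion.

Otherwise, $U(X)$ contains two points whose closed balls of radius $J\delta$ are disjoint. One of these balls holds at most half the measure of $U(X)$. Let $\pi_j$ be the fraction of the measure of $U(X)$ within distance $j\delta$ of its centre. Then $\pi_1\ge a$ and $\pi_J\le\frac12$. Hence $\pi_{j+1}\le2\pi_j$ for some $1\le j<J$.

Let $X_1$ consist of the items whose sets meet the ball of radius $j\delta$, and let $X_2=X\setminus X_1$. The relative measures of $U(X_1)$ and $U(X_2)$ are at most $\pi_{j+1}\le\frac12$ and $1-\pi_j$, respectively. Both sets of items are nonempty, and
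$$\pi_{j+1}^2+(1-\pi_j)^2\le\pi_j+(1-\pi_j)=1.$$
We may therefore colour $X_1$ and $X_2$ inductively with disjoint palettes. Each step of the recursion either splits the items or descends the tree, so it takes polynomial time. ∎

Give $\Omega$ the uniform measure. Write $P_Q(\omega)$ for the label of $\omega\in\Omega$ at $Q$, and apply $P_Q$ to tuples entrywise. Let $H_x\subseteq\Omega$ be the set of labellings that serve $x$. It has measure at least $\alpha$.

**Lemma B.4 (Pairs).** *For each $\theta\in(0,1)$ there are constants $t=t(\theta)\ge1/\theta$ and $C_\theta$, depending only on $\theta$ and $M$, and a polynomial-time colouring of $E$ with at most $\alpha^{-C_\theta}$ colours, with the following property. Let $x\ne y$ have the same colour, and let $\omega\in H_x$ and $Z\in H_y^t$ be uniform and independent. Then, with probability at least $1-\theta$,*
$$P_x(\omega)\in\operatorname{hull}_qP_y(Z)+\alpha^{-C_\theta}\Lambda_{x\wedge y}.$$

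*Proof.* In this proof, constants may depend on $\theta$. Put
$$u=\Big\lceil\frac{16b}\theta\Big\rceil,\qquad t=u^2,\qquad\eta=\frac{\theta\alpha^{q+1}}{4t^q},\qquad\ell=\lfloor\eta^{-1}\rfloor+1,\qquad B=\frac{64b(b+1)}\delta,$$
where $\delta\in(0,1)$ is chosen in Step 3.

*Step 1: Stages.* For an internal node $Q$, define the event
$$\mathcal E_Q=\big\{(\omega_0,\dots,\omega_q)\in\Omega^{q+1}:\ P_Q(\omega_0)\in\operatorname{hull}_qP_Q(\omega_1,\dots,\omega_q)+2B\Lambda_Q\big\}.$$
If $Q'$ is an internal child of $Q$, then $\mathcal E_{Q'}\subseteq\mathcal E_Q$. Indeed, replacing $P_{Q'}$ by $P_Q$ adds an error in $2(q+1)\Lambda_Q$, and $\frac34\cdot2B+2(q+1)\le2B$.

A *stage* is a maximal connected set of internal nodes on which $\lfloor\Pr(\mathcal E_Q)/\eta\rfloor$ is constant. We name each stage by its top node. The stages form a rooted tree, and each path from the root meets at most $\ell$ of them. If $Q$ lies in stage $v$, then
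$$\Pr(\mathcal E_v\setminus\mathcal E_Q)\le\eta.\tag{8}$$
Let $v(x)$ be the stage of the parent of $x$. The last common ancestor of $v(x)$ and $v(y)$ is the stage of $x\wedge y$.

*Step 2: Pseudometrics on tuples.* Let $\operatorname{dist}_v$ denote distance in the norm with unit ball $\Lambda_v$. For $\tau\in\Omega^u$ and $\omega\in\Omega$, put
$$g_v(\tau,\omega)=\min\Big\{1,\ B^{-1}\operatorname{dist}_v\big(P_v(\omega),\operatorname{hull}_bP_v(\tau)\big)\Big\}.$$
For a leaf $x$ under $v$, define $g_v^x$ by the same formula with $P_x$ in place of $P_v$. By (4),
$$|g_v-g_v^x|\le8(b+1)/B\le\delta/8.\tag{9}$$
Define
$$\rho_v(\tau,\tau')=\max_{v'}\ \mathbb E_\omega\,|g_{v'}(\tau,\omega)-g_{v'}(\tau',\omega)|,$$
where $v'$ ranges over the stages from the root to $v$. These pseudometrics do not decrease down the tree.

*Step 3: The colouring.* Say that $x$ *accepts* $\tau\in H_x^u$ if both of the following hold:

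- (a) for uniform $\omega\in H_x$, we have $P_x(\omega)\in\operatorname{hull}_bP_x(\tau)$ with probability at least $1-\theta/4$;
- (b) for uniform $Z\in H_x^t$, all entries of $P_x(\tau)$ lie in $\operatorname{hull}_bP_x(Z)$ with probability at least $1-\theta/4$.

By Lemma B.2, the two failure probabilities average at most $b/u$ and $ub/t$ over $\tau\in H_x^u$. Both numbers are at most $\theta/16$. By Markov's inequality, $x$ accepts at least half of $H_x^u$. So the accepted tuples have measure at least $\alpha^u/2$ in $\Omega^u$.

Consider the functions
$$(P,\Lambda)\mapsto\min\{1,\operatorname{dist}_\Lambda(P,\operatorname{hull}_bZ')\},\qquad Z'\in\mathcal P^u,$$
where $P\in\mathcal P$ and $\Lambda$ ranges over the symmetric parallelotopes with nonempty interior. They are described by one fixed first-order formula over the reals. Their subgraphs therefore have VC dimension bounded in terms of $u$ and $M$ [12]. Consequently, for every probability measure, the family has $L^1$ covering numbers at most $(C/\epsilon)^C$ at each radius $\epsilon<1$ [13].

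Fix $x$, and apply this to the law of $(P_x(\omega),B\Lambda_v)$. Here $\omega$ is uniform in $\Omega$, and $v$ is independent and uniform among the at most $\ell$ stages above $x$. Using radius $\delta/(8\ell)$, we split $\Omega^u$ into $(C\ell/\delta)^C$ cells such that
$$\mathbb E_\omega|g_v^x(\tau,\omega)-g_v^x(\tau',\omega)|\le\delta/4$$
for all these stages whenever $\tau,\tau'$ share a cell. By (9), each cell has $\rho_{v(x)}$-diameter at most $\delta/2$.

Among the $\rho_{v(x)}$-balls of radius $\delta/2$, take one containing the most tuples accepted by $x$. Let $U_x$ be the set of these tuples. It has diameter at most $\delta$, and measure at least
$$a=\tfrac12\alpha^u(C\ell/\delta)^{-C}.$$

The number $\ell\le\alpha^{-C}$ does not depend on $\delta$. We can therefore take $\delta=\alpha^{C'}$, with $C'$ a large constant, so that
$$2\delta\big(\lceil\log_2a^{-1}\rceil+1\big)\le\theta\alpha/8.$$
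Then $B$ and $a^{-2}$ are at most $\alpha^{-C}$. Colour $E$ by Lemma B.3. Since $u,t,q$ are constants, all the probabilities and distances above can be computed by enumerating tuples and solving linear programs.

*Step 4: Verification.* Let $x\ne y$ have the same colour. Put $Q=x\wedge y$, and let $v$ be its stage. Fix $\tau_x\in U_x$ and $\tau_y\in U_y$, so that $\rho_v(\tau_x,\tau_y)\le\theta\alpha/8$. Each of the following four statements fails with probability at most $\theta/4$.

1. $P_x(\omega)\in\operatorname{hull}_bP_x(\tau_x)$. This is (a).
2. $|g_v(\tau_x,\omega)-g_v(\tau_y,\omega)|<\frac12$. This follows from Markov's inequality, because $H_x$ has measure at least $\alpha$.
3. All entries of $P_y(\tau_y)$ lie in $\operatorname{hull}_bP_y(Z)$. This is (b).
4. No tuple formed by $\omega$ and the entries of $Z$ in $q$ distinct positions lies in $\mathcal E_v\setminus\mathcal E_Q$. By (8), this fails with probability at most $t^q\eta/\alpha^{q+1}=\theta/4$.

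Suppose that all four hold. Statement 1 and (9) give $g_v(\tau_x,\omega)\le\delta/8$. Statement 2 then gives $g_v(\tau_y,\omega)<1$, so
$$P_v(\omega)\in\operatorname{hull}_bP_v(\tau_y)+B\Lambda_v.$$
By statement 3 and (4), the entries of $P_v(\tau_y)$ lie in $\operatorname{hull}_bP_v(Z)+8(b+1)\Lambda_v$. Since $8b(b+1)\le B$,
$$P_v(\omega)\in\operatorname{hull}_qP_v(Z)+2B\Lambda_v.$$
Thus $\omega$ and some $q$ positions of $Z$ form a tuple in $\mathcal E_v$. By statement 4, this tuple lies in $\mathcal E_Q$. A last use of (4) gives
$$P_x(\omega)\in\operatorname{hull}_qP_y(Z)+\big(2B+8(q+1)\big)\Lambda_Q.\qquad∎$$

**Proof of Proposition 3.7.** Put $t_1=1$. For $2\le j\le k$, put $\theta_j=1/(kt_{j-1})$ and $t_j=t(\theta_j)$. These are constants, and $t_j$ increases with $j$. Colour each point by its $k-1$ colours from Lemma B.4 with parameters $\theta_2,\dots,\theta_k$. This uses at most $\alpha^{-C}$ colours.

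Let $x_1,\dots,x_{k'}$ be distinct points of one colour, with $k'\le k$. For $j\ge2$, choose $p(j)<j$ so that $x_j\wedge x_{p(j)}$ is as small as possible. Draw independent uniform tuples $Z_j\in H_{x_j}^{t_j}$. We ask that
$$P_{x_{p(j)}}(\omega)\in\operatorname{hull}_qP_{x_j}(Z_j)+\alpha^{-C}\Lambda_{x_j\wedge x_{p(j)}}\tag{10}$$
for every $j\ge2$ and every entry $\omega$ of $Z_{p(j)}$. The probability of any failure is at most $\sum_{j\ge2}t_{j-1}\theta_j<1$. Fix tuples for which (10) always holds.

Let $R_{x_1}=P_{x_1}(Z_1)$. Inductively, $R_{x_{p(j)}}$ is an affine combination of the entries of $P_{x_{p(j)}}(Z_{p(j)})$. Substitute (10) for each entry and drop the error terms, and call the result $R_{x_j}$. It is an affine combination of the entries of $P_{x_j}(Z_j)$, and the moduli of its coefficients sum to at most $q^{j-1}$. All these labels serve $x_j$, which gives the first two bounds in (5). Moreover,
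$$R_{x_j}-R_{x_{p(j)}}\in q^k\alpha^{-C}\Lambda_{x_j\wedge x_{p(j)}}.$$

Finally, let $Q=x_i\wedge x_j$. Every $x_l\in Q$, except the one of smallest index, has $x_{p(l)}\in Q$. So $x_i$ and $x_j$ are joined inside $Q$ by fewer than $k$ links of the form $(x_l,x_{p(l)})$. Summing along these links gives the third bound in (5). ∎

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 3.1

Suppose that the guess equals the sub-pattern number $N$. For any weights, one of the $N$ true sub-patterns fits at least $1/N$ of the total weight, and its Taylor polynomials form a $1$-labelling. By Proposition 3.6, the guess is not rejected. So the accepted guess is at most the sub-pattern number, and it suffices to prove the bounds in terms of the accepted guess, which we now call $N$.

Fix a tree, and let $R=\lceil8N\ln n\rceil$. Each round multiplies the total weight by at most $1-1/(2N)$. If $x$ is served in $h$ rounds, then $2^{-h}\le ne^{-R/(2N)}$. Hence
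$$h\ln2\ge\frac R{2N}-\ln n\ge\frac{3R}{8N},$$
and $h\ge R/(2N)$. Thus Proposition 3.7 applies with $\alpha=1/(2N)$.

Since $T$ is a constant, there are at most $(2N)^C$ parts. The trees have distortion at most $Cn^2$, and $N\le n$, so the running time is $\mathrm{size}^C$.

Let $S$ be a set of at most $k$ points in one part. Since $T>dk^2$, Lemma 3.5 provides a tree in which $\operatorname{side}(x\wedge y)\le4T|x-y|$ for all distinct $x,y\in S$. The set $S$ is monochromatic in this tree, so it carries polynomials satisfying (5). By (3), they are $(2N)^C$-compatible. Theorem 2.2, applied to the part with tolerances $C\sigma$, now gives the required function. ∎

### C.2 Proof of Theorem 3.3

Let $J=\lceil\log_2\varepsilon^{-1}\rceil$, and let $T$ be the least odd integer exceeding $d(J+1)/\gamma$. Take the trees of Lemma 3.5.

Call $x$ *exposed* in a tree if, for some $0\le i\le J$, it lies at distance less than $2^{-i}/(2T)$ from a face of a dyadic cube of side $2^{-i}$. By (6), each point is exposed in at most $d(J+1)$ trees. So some tree has at most $\gamma n$ exposed points.

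Apply Proposition 3.6 to this tree, with unit weights and $r=N$. The resulting labellings serve at least $\mathrm{OPT}_N$ points. Discard the exposed ones, and assign each remaining served point to one labelling that serves it.

Let $A$ be the set assigned to a labelling $(P_Q)$. In each dyadic cube of side $2^{-J}$ that meets $A$, choose a representative from $A$. For $x\in A$, put $R_x=P_{\hat x}$, where $\hat x$ is the representative of its cube. By (3) and (4),
$$|R_x(x)-f(x)|\le2\sigma(x)+C\varepsilon.$$

If $x,y\in A$ share such a cube, then $R_x=R_y$. Otherwise $\hat x\wedge\hat y=x\wedge y$, so $R_x-R_y\in16\Lambda_{x\wedge y}$. In this case $x$ and $y$ are separated by a face of a cube of side $\min\{1,\frac12\operatorname{side}(x\wedge y)\}\ge2^{-J}$. Since $x$ is not exposed, $\operatorname{side}(x\wedge y)\le8T|x-y|$.

So $(R_x)_{x\in A}$ is $CT^m$-compatible, and Whitney's theorem gives the required function. ∎

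### C.3 Proof of Corollary 3.4

In the first case, use Theorem 3.1. In the second, use Theorem 3.3 with $\gamma/2$. Let $N'$ and $L\ge1$ be the corresponding bounds on the number and the norm of the functions.

Round the samples and labels to rationals within $\varepsilon/L$, making the inputs distinct, and set $\sigma=C\varepsilon$. The sub-pattern number is then at most $N$. At the original samples, the computed functions satisfy $\min_j|f-F_j|\le C_1\varepsilon$ for a constant $C_1$. There are no exceptions in the first case, and at most $\gamma n/2$ in the second.

The functions of norm at most $L$ have an $\varepsilon$-net, in the uniform norm on $[0,1]^d$, of cardinality at most $\exp(C(L/\varepsilon)^{d/m})$ [16]. Call an $N'$-tuple $(G_j)$ from this net *bad* if
$$\mathbb P\big(\min_j|f-G_j|>(C_1+1)\varepsilon\big)>\gamma.$$
For a fixed bad tuple, the probability that no sample falls in this event is at most $e^{-\gamma n}$. By Hoeffding's inequality, the probability that at most $\gamma n/2$ samples do is at most $e^{-\gamma^2n/2}$.

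Take a union bound over the at most $\exp(CN'(L/\varepsilon)^{d/m})$ tuples. Under the stated bounds on $n$, with probability at least $1-\delta$, the tuple of net points nearest to $(F_j)$ is not bad. The conclusion follows with $C=C_1+2$. ∎
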